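\documentclass[10pt,journal,onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}

\title{On the Minimax Error of Byzantine-Tolerant Multi-Agent Policy Evaluation in Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hairi et al.\ showed that Byzantine agents prevent a cooperative team from evaluating the uniform average of the normal agents' rewards, and proposed to evaluate a weighted average instead. With many features, even this goal cannot be met exactly. We determine how closely it can be met, for every finite ergodic Markov chain and every choice of linear features. Suppose that up to $f$ of $n$ agents are Byzantine, and that all but $kf$ normal agents must receive weight at least $1/(3n)$. For bounded rewards, the minimax error is $f/n$ times the $(k+1)$-th Kolmogorov width of the set of possible value functions, up to universal constant factors in the value and in the index. For rewards of heterogeneity $\Delta$, it is $\Delta\sqrt{f/n}\,H_{k+1}$ in the same sense, where $H_{k+1}$ is an explicit function of the singular values of the projected Bellman equation that replaces the horizon $1/(1-\gamma)$. Thus each group of $f$ normal agents that may be down-weighted takes one slow mode of the chain away from the adversary. The second bound is attained by a polynomial-time aggregation rule whose error depends on a chosen lower eigenvalue of the covariance of the normal inputs, however large the eigenvalues above it are.
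\end{abstract}

\section{Introduction}

In cooperative multi-agent reinforcement learning (MARL), $n$ agents act in a common environment and receive private rewards \cite{Zhang}. Policy evaluation asks them to agree on the value function of their average reward. When up to $f$ agents are Byzantine, the natural target is the average over the set $\cN$ of normal agents. Hairi, Fang, Zhang, Velasquez and Liu \cite{Hairi} proved that no algorithm reaches this target. They proposed the relaxed target
\begin{equation}\label{eq:target}
V_\alpha(s)=\mathbb{E}\bigg[\sum_{t\ge0}\gamma^t\sum_{i\in\cN}\alpha_i r^i(s_t,a_t)\,\Big|\,s_0=s\bigg],
\end{equation}
where $\alpha$ is any $(\nu,\xi)$-admissible weight vector, that is, a probability vector with at least $\nu$ entries of size at least $\xi$. They showed that $\nu\le|\cN|-f$ is necessary, and gave an algorithm that reaches consensus when the feature dimension is $d=1$.

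It remained unclear whether the relaxation helps at realistic dimensions. Exact agreement inside the convex hull of the normal inputs needs $n>(d+1)f$ \cite{MHVG}, whereas the experiments in \cite{Hairi} have $n=10$, $f=2$ and $d=40$. Dimension-free aggregation rules do apply here. However, their guarantees scale with the largest spread of the normal agents' value functions, which can be of order $1/(1-\gamma)$.

We show that the relaxation helps in every dimension, and we quantify the gain. In a few directions of value space, which the algorithm can choose, the influence of the Byzantine agents can be made identical to a reweighting of the normal agents. Only the remaining directions cause error. This suits policy evaluation, because the Bellman equation amplifies reward differences mainly along the slow modes of the chain. Our contributions are as follows, with $\nu=|\cN|-kf$ and $\xi=1/(3n)$.

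\begin{itemize}
\item We characterize the minimax distance to the targets \eqref{eq:target}, up to universal constant factors in the error and in $k$. Theorem~\ref{thm:B} treats the bounded rewards of \cite{Hairi}, and Theorem~\ref{thm:H} treats rewards of bounded heterogeneity. The constants do not depend on $d$, $\gamma$, the chain or the features.

\item We show in Theorem~\ref{thm:B} that the number of directions that can be neutralized is exactly $k$. For example, on a reversible chain with tabular features, the choice $\nu=|\cN|-f$ already replaces the horizon by the relaxation time of the chain.

\item We give two aggregation rules and a decentralized temporal difference (TD) algorithm that need no knowledge of the chain or the rewards (Theorems~\ref{thm:agg} and~\ref{thm:alg}). The first rule runs in polynomial time and has error $O(\sqrt{f/n}\,\sigma_m)$, where $\sigma_m^2$ is the $m$-th eigenvalue of the covariance of the normal inputs. It down-weights $O(mf)$ normal agents.
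\end{itemize}

\section{Related Work}

\subsection{Fault-free policy evaluation}
Linear TD learning converges almost surely \cite{TVR}, and finite-time bounds are known for one agent \cite{SY} and for networks \cite{Doan}. We use single-agent TD as a black box.

\subsection{Distributed learning with Byzantine agents}
Admissible weights originate with Su and Vaidya \cite{SV}, who showed that $\nu=|\cN|-f$ is optimal for scalar convex optimization. Wu et al.\ \cite{Wu} analyze TD with coordinate-wise trimmed means. They prove convergence to a neighborhood of the uniform target, whose radius grows with the reward heterogeneity. Lee and Panagou \cite{LP} recover the attack-free limit when only links are attacked.

For the uniform target, the optimal aggregation error is of order $\sqrt{f/n}$ times the standard deviation of the normal inputs \cite{KHJ,NNM}. Spectral filters reduce this to $\sqrt{f/n}\,\sigma_1$ \cite{DKK,CAF}. Agreement in the convex hull is studied in \cite{MHVG}, and efficient centerpoint algorithms appear in \cite{Cher,DP}. All of these need $n$ of order at least $df$. The relaxations of convex validity in \cite{XV,CMMS} remove this requirement, at an error measured against distances between normal inputs or their enclosing radius. We know of no earlier bound that interpolates between these two regimes through the lower eigenvalues or the widths of the normal inputs.

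Our proofs borrow several ideas. The first stage of our spectral rule is a rank-$m$ variant of the filter in \cite{DKK,CAF}. Bounding all leverage scores by reweighting few rows is due to Cohen et al.\ \cite{Cohen}, and our second rule combines it with $D$-optimal design \cite{KW}. Lemma~\ref{lem:top} is in the spirit of Karasev's topological centerpoint theorem \cite{Karasev}. The lower bounds are quantitative forms of the indistinguishability arguments in \cite{Hairi,SV,MHVG}.

\section{Byzantine Policy Evaluation in Multi-Agent Reinforcement Learning}

{\bf 1) System model:}
We use the model of \cite{Hairi}. The agents $[n]=\{1,\dots,n\}$ communicate synchronously over a complete graph. The state and action spaces are finite. All agents observe the state $s_t$ and follow a fixed joint policy $\pi$, and agent $i$ privately receives $r^i(s_t,a_t)$. An unknown set $\cF$ of at most $f$ agents may send arbitrary and inconsistent messages, and $\cN=[n]\setminus\cF$.

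{\bf 2) Technical assumptions:}
\begin{assumption}
The state chain $P_\pi$ is irreducible and aperiodic, with stationary distribution $d_\pi$. The feature matrix $\Phi$, with rows $\phi(s)^T$, has full column rank $d$.
\end{assumption}
\begin{assumption}\label{ass:n}
$f\ge1$ and $n\ge3f+1$.
\end{assumption}

Functions of the state carry the Euclidean norm $\|V\|^2=\sum_s d_\pi(s)V(s)^2$. Let $\cL$ be the column space of $\Phi$ and $\Pi$ the orthogonal projection onto it. Let $L=I-\gamma\Pi P_\pi$, acting on $\cL$, and put $\bar r^i(s)=\mathbb{E}_{a\sim\pi(\cdot|s)}r^i(s,a)$. The TD fixed point of agent $i$ is
\[
V^i=L^{-1}\Pi\bar r^i .
\]
By linearity, the TD fixed point for the target \eqref{eq:target} is $\sum_{i\in\cN}\alpha_iV^i$. With tabular features it equals $V_\alpha$.

We consider two classes of rewards.
\begin{itemize}
\item[(B)] \emph{Bounded rewards}, as in \cite{Hairi}: $|r^i(s,a)|\le r_{\max}$ for all $i,s,a$.
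\item[(H)] \emph{Bounded heterogeneity}, an averaged form of the assumption in \cite{Wu}: $\frac1{|\cN|}\sum_{i\in\cN}\|\bar r^i-\bar r\|^2\le\Delta^2$, where $\bar r$ is the mean of the $\bar r^i$ over $\cN$.
\end{itemize}

We rely on two published facts. First, linear TD(0) with step sizes $1/(t+1)$ and linearly independent features converges almost surely to its fixed point on a finite irreducible aperiodic chain \cite{TVR}. Applied to the chain of state--action pairs, this shows that agent $i$ alone can learn $V^i$. Second, when $n\ge3f+1$, \emph{Byzantine broadcast} gives all normal agents the same list of $n$ values in $f+1$ rounds, and the entry of each normal agent is the value it sent \cite{PSL}.

\section{General Results in Byzantine Faulty Multi-Agent Policy Evaluation}\label{sec:general}

{\bf 1) The approximate admissible problem:}
\begin{definition}[Admissible value functions]
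For an integer $k\ge0$, let $\cW_k$ be the set of all $\sum_{i\in\cN}\alpha_iV^i$, where $\alpha$ is a probability vector on $\cN$ with $\alpha_i\ge1/(3n)$ for all but at most $kf$ normal agents. Let $\cW_\infty$ be the convex hull of $\{V^i\}_{i\in\cN}$.
\end{definition}

The set $\cW_k$ is the target of Problem~4 in \cite{Hairi}, and $\cW_\infty$ is the target of Problem~3 there. One weight vector must serve all states.

\begin{problem}
An algorithm gives each normal agent parameters $w^i_t$, and must ensure that $w_t^i-w_t^j\to0$ almost surely for all $i,j\in\cN$. Determine
\[
\cE_k=\inf_{\text{algorithms}}\ \sup\ \mathbb{E}\Big[\limsup_{t\to\infty}\max_{i\in\cN}\dist(\Phi w_t^i,\cW_k)\Big].
\]
The supremum is over $\cF$, the Byzantine behavior, and the rewards in the given class.
\end{problem}

The chain and the features are fixed, and an algorithm may depend on them. We write $\cE^{\rm B}_k$ and $\cE^{\rm H}_k$ for the two classes. As in the consensus theorem of \cite{Hairi}, the common parameter is not required to have a limit.

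\begin{definition}[Widths and effective horizons]
For a compact set $X$ in a Euclidean space and $m\ge1$, the Kolmogorov width $\omega_m(X)$ is the least $\delta$ such that $X$ lies within distance $\delta$ of an affine subspace of dimension less than $m$. Let
\[
\cV=\{L^{-1}\Pi r:\ \max_s|r(s)|\le r_{\max}\},\qquad \omega_m=\omega_m(\cV).
\]
Let $\kappa_1\le\dots\le\kappa_d$ be the singular values of $L$, which lie in $[1-\gamma,1+\gamma]$. The $m$-th effective horizon is
\[
H_m=(\kappa_1^2+\dots+\kappa_m^2)^{-1/2}\quad\text{for } m\le d,\qquad H_m=0\quad\text{for } m>d .
\]
\end{definition}

The span of the first $m-1$ right singular vectors of $L$ shows that
\begin{equation}\label{eq:omega}
\omega_m\le r_{\max}/\kappa_m\qquad(m\le d).
\end{equation}

{\bf 2) Main theoretical results:}
Let $K=\lceil n/f\rceil-1$, the largest integer with $Kf<n$. Write $m_k=\max\{1,\lfloor k/12\rfloor\}$.

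\begin{theorem}[Bounded rewards]\label{thm:B}
For $0\le k<K$,
\begin{align}
\frac16\,\frac fn\,\omega_{2k+1}\ &\le\ \cE_k^{\rm B}\ \le\ 7\,\frac fn\,\omega_{m_k},\label{eq:B1}\\
\frac1{3(k+2)}\,\frac fn\,\omega_{k+1}\ &\le\ \cE_k^{\rm B}\ \le\ 2(k+1)\,\frac fn\,\omega_{k+1}.\label{eq:B2}
\end{align}
The bounds for $k=K-1$ also hold for $\cE^{\rm B}_\infty$.
\end{theorem}

\begin{theorem}[Bounded heterogeneity]\label{thm:H}
For $0\le k<K$,
\[
\frac1{16}\,\Delta\sqrt{\frac fn}\,H_{2k+1}\ \le\ \cE_k^{\rm H}\ \le\ 5\,\Delta\sqrt{\frac fn}\,H_{m_k}.
\]
The bounds for $k=K-1$ also hold for $\cE^{\rm H}_\infty$.
\end{theorem}

The two sides of \eqref{eq:B1}, and those of Theorem~\ref{thm:H}, agree up to a constant on any range where doubling the index changes $\omega_m$ or $H_m$ by a bounded factor. They can differ more near a sharp drop in the spectrum. For bounded rewards, \eqref{eq:B2} covers that case: it has the same index on both sides, at the cost of a factor $O(k+1)$ on each. We do not know whether the exact index and universal constants can be had together. We have not optimized the constants.

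\section{Byzantine-Tolerant Decentralized Temporal Difference Learning}\label{sec:alg}

{\bf 1) Aggregation subroutines:}
Both rules below take inputs $x_1,\dots,x_n\in\mathbb{R}^d$, an integer $m\ge1$ with $n\ge12mf$, and an accuracy $\varepsilon>0$. We pad the inputs with zeros if $d<m$. Each rule computes weights $u\in[0,1]^n$ and returns
\[
\hat x=\frac{\sum_iu_ix_i}{\sum_iu_i}.
\]

The weights are chosen so that no agent has large leverage. Given points $y_i$, weights $u,\theta\in[0,1]^n$ with some $\theta_iu_i>0$, and $\rho>0$, define
\begin{equation}\label{eq:lev}
v_i=\begin{pmatrix}1\\y_i\end{pmatrix},\quad
\Lambda=\begin{pmatrix}0&0\\0&\rho I\end{pmatrix},\quad
M=\Lambda+\sum_i\theta_iu_i^2v_iv_i^T,\quad
\ell_i=u_i^2v_i^TM^{-1}v_i .
\end{equation}
The matrix $M$ is positive definite, and we call $\ell_i$ the leverage of agent $i$. For $p\in[0,1]^n$, let $\bar x_p$ be the $p$-weighted mean of the inputs. Let $\lambda_1(p)\ge\lambda_2(p)\ge\cdots$ be the eigenvalues of $\sum_ip_i(x_i-\bar x_p)(x_i-\bar x_p)^T$, with orthonormal eigenvectors $e_j(p)$.

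\begin{definition}[Spectral rule]
\emph{Stage 1.} Start from $p=\mathbf 1$ and repeat the following while $\sum_i(1-p_i)\le2mf$. Record $p$. Stop if $\lambda_m(p)=0$, and otherwise update
\[
\tau_i=\sum_{j\le m}\frac{\langle e_j(p),x_i-\bar x_p\rangle^2}{\lambda_j(p)},\qquad
p_i\leftarrow p_i\Big(1-\frac{\tau_i}{\max_{l:\,p_l>0}\tau_l}\Big).
\]
Keep the recorded $p$ with the smallest $\lambda_m(p)$.

\emph{Stage 2.} Let $y_i$ be the projection of $x_i-\bar x_p$ onto the span of $e_1(p),\dots,e_{m-1}(p)$, identified with $\mathbb{R}^{m-1}$. Set $\theta=\mathbf 1$, $\rho=\varepsilon^2$ and $u_i^2=p_i$. While some agent has $\ell_i>1/(3f)$, multiply its $u_i^2$ by $3/4$.
\end{definition}

\begin{definition}[Width rule]
Set $y_i=x_i$ and $u_i^2=e^{-\zeta_i}$. For $\rho=\varepsilon^2,2\varepsilon^2,4\varepsilon^2,\dots$, take a saddle point of
\begin{equation}\label{eq:saddle}
\max_{\theta\in[1/n,1]^n}\ \min_{\zeta\in[0,\infty)^n}\ \Big\{\log\det M+\frac1{3f}\sum_i(\zeta_i-\theta_i)\Big\}.
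\end{equation}
Stop at the first $\rho$ for which at most $6mf$ agents have $u_i<1$.
\end{definition}

All choices within the rules are made in a fixed deterministic way.

{\bf 2) Policy evaluation for normal agents:}
In Algorithm~\ref{alg:td}, every agent learns its own value function, and the results are aggregated in an estimate of the value norm. The aggregate is not fed back into the local updates, so it can also be computed only when it is needed.

\begin{algorithm}[t]
\SetKwInOut{Input}{Input}
\Input{policy $\pi^i$, features $\phi$, $\hat w^i_0=0$, an integer $1\le m\le n/(12f)$, and one of the two rules, denoted Agg.}
\For{$t=1,2,\dots$}{
Act according to $\pi^i(\cdot|s_{t-1})$ and observe $s_t$ and the reward $r^i_t$\;
$\hat w^i_t\leftarrow\hat w^i_{t-1}+\frac1t\big(r^i_t+(\gamma\phi(s_t)-\phi(s_{t-1}))^T\hat w^i_{t-1}\big)\phi(s_{t-1})$\;
$C_t\leftarrow\frac1t\big(I+\sum_{l<t}\phi(s_l)\phi(s_l)^T\big)$\;
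Obtain $\hat w_t^1,\dots,\hat w_t^n$ by Byzantine broadcast, replacing invalid entries by $0$\;
Output $w_t\leftarrow C_t^{-1/2}\,\mathrm{Agg}\big(C_t^{1/2}\hat w_t^1,\dots,C_t^{1/2}\hat w_t^n\big)$, using $\varepsilon=1/t$\;
}
\caption{\textbf{Decentralized TD learning for a normal agent $i$}.}
\label{alg:td}
\end{algorithm}

{\bf 3) Main theoretical results for Algorithm~\ref{alg:td}:}
For a finite family $X$ of points, let $\sigma_m(X)^2$ be the $m$-th largest eigenvalue of its empirical covariance, normalized by $|X|$. It is zero if $m$ exceeds the dimension.

\begin{theorem}\label{thm:agg}
Let $n\ge12mf$ and let the inputs be arbitrary. For either rule and every $\cF$ with $|\cF|\le f$, there is a probability vector $\alpha$ on $\cN$ such that all $\alpha_i$ are at most $3/n$, all but $8mf$ of them are at least $1/(3n)$, and, with $X=(x_i)_{i\in\cN}$,
\[
\Big\|\hat x-\sum_{i\in\cN}\alpha_ix_i\Big\|\le\varepsilon+
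\begin{cases}
5\sqrt{f/n}\;\sigma_m(X)&\text{for the spectral rule},\\
7(f/n)\;\omega_m(X)&\text{for the width rule}.
\end{cases}
\]
The spectral rule uses at most $n$ eigendecompositions and $O(n\log(2f+D/\varepsilon))$ reweighting steps, where $D$ is the diameter of the inputs.
\end{theorem}

Neither bound depends on the spread of the normal inputs in their leading $m-1$ directions, and the rules are not told these directions.

Let $\delta_t=\max_{i\in\cN}\|\Phi\hat w_t^i-V^i\|$ be the error of single-agent TD. Let $C=\sum_sd_\pi(s)\phi(s)\phi(s)^T$, and let $\chi_t\ge1$ be the least number with $\chi_t^{-1}C\preceq C_t\preceq\chi_tC$. The Byzantine agents influence neither quantity. Almost surely $\delta_t\to0$, and $\chi_t\to1$ by the ergodic theorem.

\begin{theorem}\label{thm:alg}
In Algorithm~\ref{alg:td}, all normal agents output the same $w_t$. For every $t\ge1$, with $X=(V^i)_{i\in\cN}$,
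\[
\dist(\Phi w_t,\cW_{8m})\le\delta_t+\frac{\chi_t}{t}+
\begin{cases}
5\chi_t\sqrt{f/n}\,\big(\sigma_m(X)+\delta_t\big)&\text{for the spectral rule},\\
7\chi_t(f/n)\big(\omega_m(X)+\delta_t\big)&\text{for the width rule}.
\end{cases}
\]
\end{theorem}

Both theorems are proved in the Appendix.

\section{Evaluation of the Bounds}

We evaluate the bounds analytically on three families of chains, with tabular features and $k<K$.

{\bf 1) Reversible chains:}
If $P_\pi$ is reversible with eigenvalues $1=\mu_1>\mu_2\ge\cdots$, then $\kappa_j=1-\gamma\mu_j$. Constant rewards and \eqref{eq:omega} give $\omega_1=r_{\max}/(1-\gamma)$. By \eqref{eq:omega} and \eqref{eq:B2},
\[
\cE_0^{\rm B}=\Theta\Big(\frac fn\cdot\frac{r_{\max}}{1-\gamma}\Big),\qquad
\cE_1^{\rm B}\le\frac{4f}{n}\cdot\frac{r_{\max}}{1-\gamma\mu_2}.
\]
The second quantity stays bounded as $\gamma\to1$, for every $n\ge3f+1$.

{\bf 2) Chains with bottlenecks:}
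Suppose the states form $c$ clusters of equal stationary mass, and each state leaves its cluster with probability at most $1-\gamma$. A function $V$ that is constant on clusters satisfies $\|LV\|_\infty\le3(1-\gamma)\|V\|_\infty$. So $\cV$ contains all such functions with values $\pm R$, where $R=r_{\max}/(3(1-\gamma))$. Their covariance has $c$ eigenvalues equal to $R^2/c$, hence $\omega_{k+1}\ge R\sqrt{1-k/c}$ for $k<c$. By \eqref{eq:B2}, the factor $1/(1-\gamma)$ is unavoidable for every $k<c$. At $k=c$ it is replaced by at most $1/\kappa_{c+1}$.

{\bf 3) Diffusive chains:}
For the lazy walk on a cycle of $S$ states with $1-\gamma\le S^{-2}$, we have $\kappa_j=\Theta(j^2/S^2)$ for $j\ge2$. For $24\le k<S/2$, Theorem~\ref{thm:H} gives
\[
\cE_k^{\rm H}=\Theta\big(\Delta\sqrt{f/n}\;S^2k^{-5/2}\big).
\]

\section{Proofs for Theorems in Section~\ref{sec:general}}

\subsection{Two lemmas}

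The first lemma gives all our lower bounds.

\begin{lemma}\label{lem:low}
Let $1\le m\le K$. Let $r_0,\dots,r_m$ be rewards that depend only on the state and have affinely independent fixed points $V_0,\dots,V_m$. Let $h_j$ be the distance from $V_j$ to the affine hull of the others. Assign $r_1,\dots,r_m$ to disjoint groups $G_1,\dots,G_m$ of $f$ agents each, and $r_0$ to the remaining group $G_0$. Suppose that this assignment is in the reward class for every choice of $\cF$. Then
\[
\cE_k\ge\frac{(m-k)f}{3n}\Big(\sum_{j=0}^mh_j^{-1}\Big)^{-1}\qquad\text{for }k<m.
\]
If $m=K$, then $\cE_k\ge\cE_\infty\ge(\sum_jh_j^{-1})^{-1}$ for every $k$.
\end{lemma}

\begin{proof}
Let $b_0,\dots,b_m$ be the barycentric coordinates of the simplex, extended to $\cL$ by orthogonal projection onto its affine hull. They sum to one, and $b_j$ is affine with Lipschitz constant $1/h_j$.

Consider $m+1$ executions in which every agent follows the algorithm. In execution $j\ge1$, let $\cF=G_j$. Then $b_j=0$ on the target set. In execution $0$, let $\cF=\emptyset$. Admissible weights give at least $1/(3n)$ to at least $(m-k)f$ agents outside $G_0$. So $b_0\le1-\beta$ on the target set, with $\beta=(m-k)f/(3n)$. For the last claim, note that $|G_0|\le f$ when $m=K$. We then take $\cF=G_0$ in execution $0$, use the targets $\cW_\infty$, and get $\beta=1$.

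Write $\cW^{(j)}$ for the target set of execution $j$. Every $V\in\cL$ satisfies
\[
1=\sum_{j=0}^mb_j(V)\le1-\beta+\sum_{j=0}^m\dist(V,\cW^{(j)})/h_j .
\]
The executions can be coupled so that they all have the outputs of the fault-free execution. The outputs of all $n$ agents therefore agree asymptotically. Apply the inequality to $V=\Phi w_t^1$, and take the limit superior and then the expectation. Some execution has expected error at least $\beta/\sum_jh_j^{-1}$.
\end{proof}

The second lemma neutralizes $k$ given directions at the cost of $kf$ agents.

\begin{lemma}\label{lem:top}
Let $n>(k+1)f$, and let $y_1,\dots,y_n$ lie in an affine space of dimension at most $k$. There is a point $y$ with the following property. For every $F\subseteq[n]$ with $|F|\le f$, we have $y=\sum_iu_iy_i/\sum_iu_i$ for some $u\in[0,1]^n$ that vanishes on $F$ and equals $1$ on all but at most $kf$ other indices.
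\end{lemma}

\begin{proof}
Let $Q$ be the convex hull of the points, and let $Y_F\subseteq Q$ be the set of weighted means allowed for $F$. It is compact, since the allowed $u$ form a compact set on which $\sum_iu_i\ge1$.

Suppose that the sets $Y_F$ have no common point. Their complements form an open cover of $Q$. The covering dimension of $Q$ is at most $k$, so there is a finite open refinement $\{O_b\}$ in which every point lies in at most $k+1$ sets. Choose $F_b$ with $O_b\cap Y_{F_b}=\emptyset$, and a partition of unity $\{\psi_b\}$ subordinate to $\{O_b\}$. With an empty maximum read as $0$, define
\[
u_i(y)=1-\frac{\max_{b:\,i\in F_b}\psi_b(y)}{\max_b\psi_b(y)},\qquad
g(y)=\frac{\sum_iu_i(y)y_i}{\sum_iu_i(y)} .
\]
Fix $y$ and let $b$ maximize $\psi_b(y)$. Then $u(y)$ vanishes on $F_b$, and equals $1$ outside the union of $F_b$ and at most $k$ further sets of size at most $f$. Hence $g(y)$ is well defined and lies in $Y_{F_b}$, while $y\in O_b$. So $g$ is a continuous map of $Q$ to itself without a fixed point, which contradicts Brouwer's theorem.
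\end{proof}

\subsection{Proof of Theorem~\ref{thm:B}}

\begin{proof}
\emph{Lower bounds.} Let $1\le m\le K$ with $\omega_m>0$. Choose an $m$-simplex of maximum volume with vertices in $\cV$. Each vertex is a point of $\cV$ farthest from the affine hull of the others, so every $h_j$ is at least $\omega_m$. Lemma~\ref{lem:low} gives
\[
\cE^{\rm B}_k\ge\frac{(m-k)f}{3n(m+1)}\,\omega_m\quad(k<m\le K),\qquad
\cE^{\rm B}_k\ge\cE^{\rm B}_\infty\ge\frac{\omega_K}{K+1}\ge\frac{3f}{4n}\,\omega_K .
\]
These bounds are trivial when the width is zero. Taking $m=k+1$ gives the lower bound in \eqref{eq:B2}. For \eqref{eq:B1}, take $m=2k+1$ if this is at most $K$. Otherwise use the second bound and $\omega_K\ge\omega_{2k+1}$. The second bound also gives both lower bounds for $\cE_\infty^{\rm B}$.

\emph{Upper bound in \eqref{eq:B2}.} The agents run local TD, broadcast their estimates, and project every entry onto the compact convex set $\cV$. Call the results $x_i$. Then $x_i\to V^i$ for $i\in\cN$. Write $x_i=y_i+z_i$, where $y_i$ is the projection onto an affine subspace attaining $\omega_{k+1}$, so that $\|z_i\|\le\omega_{k+1}$. Take $y$ from Lemma~\ref{lem:top} and output $y+\frac1n\sum_iz_i$.

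Let $u$ be the weights for $F=\cF$, and put $\alpha_i=u_i/\sum_ju_j\ge u_i/n$. These weights are admissible for $\cW_k$, and
\[
\sum_{i\in[n]}|\alpha_i-1/n|=2\sum_{i\in[n]}(1/n-\alpha_i)_+\le2(k+1)f/n .
\]
The output differs from $\sum_i\alpha_ix_i$ by $\sum_i(1/n-\alpha_i)z_i$, which proves the bound.

\emph{Upper bound in \eqref{eq:B1}.} If $k<12$, then $\cE^{\rm B}_k\le\cE^{\rm B}_0\le2(f/n)\omega_1$. If $k\ge12$, then $12m_kf<n$ and $\cW_{8m_k}\subseteq\cW_k$. Apply Theorem~\ref{thm:alg} with the width rule and $m=m_k$, and note that $\omega_m(X)\le\omega_m$. Finally, $\cE^{\rm B}_\infty\le\cE^{\rm B}_{K-1}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:H}}

\begin{proof}
\emph{Lower bound.} We may assume that $\Delta>0$ and $2k+1\le d$. Let $m=\min\{2k+1,K\}$, and let $e_1,\dots,e_m$ be orthonormal right singular vectors of $L$ for $\kappa_1,\dots,\kappa_m$. Set
\[
a=\Delta H_m\sqrt{\frac{n-f}{f}}\ge\Delta H_{2k+1}\sqrt{\frac{2n}{3f}},\qquad r_0=0,\qquad r_j=aLe_j .
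\]
For any $\cF$, the heterogeneity of the assignment in Lemma~\ref{lem:low} is at most its second moment, which is at most $\frac{fa^2}{n-f}\sum_{j\le m}\kappa_j^2=\Delta^2$. The fixed points are $0,ae_1,\dots,ae_m$, so $\sum_jh_j^{-1}=(m+\sqrt m)/a\le2m/a$.

If $m=2k+1$, Lemma~\ref{lem:low} gives $\cE^{\rm H}_k\ge fa/(12n)$. If $m=K$, which includes the case $k=K-1$, it gives $\cE^{\rm H}_k\ge\cE^{\rm H}_\infty\ge fa/(2n)$. The claim follows from $\sqrt{2/3}/12>1/16$.

\emph{Upper bound.} Let $\Sigma$ be the covariance of $X=(V^i)_{i\in\cN}$. Since $LV^i=\Pi\bar r^i$, we have $\tr(L^*L\Sigma)\le\Delta^2$. For $m\le d$, we have $\Sigma\succeq\sigma_m(X)^2P$ for an orthogonal projection $P$ of rank $m$. Ky Fan's principle gives $\tr(L^*LP)\ge\sum_{j\le m}\kappa_j^2$. Hence $\sigma_m(X)\le\Delta H_m$, and this also holds for $m>d$. For $k\ge12$, apply Theorem~\ref{thm:alg} with the spectral rule and $m=m_k$.

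For $k<12$, a standard rule suffices. The agents broadcast their local estimates and output the mean of a set $G$ of at least $n-f$ entries with the smallest variance. Let $s^2$ be the variance of the normal entries. Deleting $q$ of $N$ points with variance at most $s^2$ moves their mean by at most $s\sqrt{q/(N-q)}$, by the decomposition of variance. Compare the means of $G$ and of $\cN$ with that of $G\cap\cN$, which has at least $n-2f\ge n/3$ elements. The output is within $2\sqrt{3f/n}\,s$ of the uniform mean over $\cN$, and $s^2\to\tr\Sigma\le\Delta^2H_1^2$. Finally, $\cE^{\rm H}_\infty\le\cE^{\rm H}_{K-1}$.
\end{proof}

\section{Conclusion}

We characterized, up to constant factors in the error and in the number of down-weighted agents, how well the weighted policy evaluation problem of \cite{Hairi} can be solved in any feature dimension. Down-weighting $kf$ normal agents removes $k$ directions of value space from the adversary's reach. The remaining error is governed by the faster modes of the chain, and it can be far smaller than the horizon suggests. It remains open to obtain the exact index together with universal constants, and to achieve these errors on sparse graphs without Byzantine broadcast.

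\appendix

\subsection{Replacing the Byzantine agents}

When all leverages are small, the contribution of any $f$ agents can be reproduced by a mild reweighting of the others.

\begin{lemma}\label{lem:rep}
In the notation \eqref{eq:lev}, suppose that $\ell_i\le1/(3f)$ for all $i$. For every $\cF$ with $|\cF|\le f$, there is $c\in\mathbb{R}^n$ with $c_i=-1$ on $\cF$, $|c_i|\le1/2$ on $\cN$, and
\[
\|c\|^2\le\frac{3f}2,\qquad \sum_ic_iu_i=0,\qquad \Big\|\sum_ic_iu_iy_i\Big\|\le\sqrt{\rho f/2}.
\]
\end{lemma}

\begin{proof}
The hypothesis says that $u_i^2v_iv_i^T\preceq M/(3f)$. Hence
\[
M':=\Lambda+\sum_{i\in\cN}\theta_iu_i^2v_iv_i^T\succeq\tfrac23M .
\]
In the norm defined by $(M')^{-1}$, every $u_iv_i$ therefore has length at most $(2f)^{-1/2}$, and $b=\sum_{i\in\cF}u_iv_i$ has length at most $(f/2)^{1/2}$.

Put $h=(M')^{-1}b$ and $c_i=\theta_iu_iv_i^Th$ for $i\in\cN$. Cauchy--Schwarz gives $|c_i|\le1/2$. Since $\theta_i^2\le\theta_i$,
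\[
\sum_{i\in\cN}c_i^2+h^T\Lambda h\le h^TM'h\le f/2,
\]
which gives the bound on $\|c\|$. Finally,
\[
\sum_{i\in[n]}c_iu_iv_i=(M'-\Lambda)h-b=-\Lambda h .
\]
The first coordinate of this vector is zero, and $\|\Lambda h\|^2=\rho\,h^T\Lambda h\le\rho f/2$.
\end{proof}

Given such a $c$, set $U=\sum_iu_i$ and $\alpha_i=(1+c_i)u_i/U$. Then $\alpha$ is a probability vector on $\cN$. If $U\ge n/2$, then for $i\in\cN$,
\begin{equation}\label{eq:alpha}
\frac{u_i}{2n}\le\alpha_i\le\frac3n,\qquad\text{and}\qquad
\Big\|\hat x-\sum_{j\in\cN}\alpha_jx_j\Big\|\le\frac2n\Big\|\sum_{j\in[n]}c_ju_jx_j\Big\| .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:agg} for the spectral rule}

Write $\sigma_m=\sigma_m(X)$.

\begin{lemma}\label{lem:filter}
Stage 1 records at most $n$ vectors. The one it keeps satisfies $\sum_i(1-p_i)\le2mf$ and $\lambda_m(p)\le3n\sigma_m^2$.
\end{lemma}

\begin{proof}
Every update sets a new coordinate to zero, and a recorded vector is nonzero. This gives the first claim.

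Call a recorded $p$ bad if $\lambda_m(p)>3n\sigma_m^2$. Let $p$ be bad. Choose a unit vector $e$ in the span of $e_1(p),\dots,e_m(p)$ that is orthogonal to the top $m-1$ eigenvectors of the covariance of $X$. Put $g_i=\langle e,x_i-\bar x_p\rangle$ and $Q=\sum_ip_ig_i^2\ge\lambda_m(p)$. Let $p_\cN$ and $p_\cF$ be the total weights of $\cN$ and $\cF$. Then $p_\cF\le f\le p_\cN/3$, because the total weight is at least $n-2mf\ge10f$.

Using $\sum_ip_ig_i=0$ and Cauchy--Schwarz,
\[
\sum_{i\in\cN}p_ig_i^2=\min_{z\in\mathbb{R}}\sum_{i\in\cN}p_i(g_i-z)^2+\frac{(\sum_{i\in\cF}p_ig_i)^2}{p_\cN}
\le n\sigma_m^2+\frac13\sum_{i\in\cF}p_ig_i^2 .
\]
Since $n\sigma_m^2<Q/3$, this gives $\sum_{i\in\cF}p_ig_i^2\ge Q/2$. Expanding $e$ in the vectors $e_j(p)$ and applying Cauchy--Schwarz gives $g_i^2\le\tau_iQ$. Therefore
\[
\sum_{i\in\cF}p_i\tau_i\ge\frac12,\qquad\text{while}\qquad\sum_{i\in[n]}p_i\tau_i=m .
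\]
So at least a fraction $1/(2m)$ of the weight removed by this update belongs to $\cF$.

The set $\cF$ has weight at most $f$ to lose. Hence, as long as all recorded vectors are bad, the next vector has lost at most $2mf$ in total and is recorded too. The process is finite, so some recorded vector is not bad.
\end{proof}

\begin{proof}[Proof of the theorem]
Call an agent touched once Stage 2 has reduced its weight. The matrix $M$ only decreases. So an agent has $\ell_i>1/(4f)$ just after each of its own reductions, and reductions of other agents cannot lower $\ell_i$. Also $\sum_i\ell_i=\tr(M^{-1}(M-\Lambda))\le m$. Hence fewer than $4mf$ agents are ever touched.

By Lemma~\ref{lem:filter}, at most $4mf$ agents have $p_i<1/2$. So at all times, all but at most $8mf$ agents have $u_i^2\ge1/2$. Moreover $u_i\ge p_i$ for untouched agents, so $U\ge n-6mf\ge n/2$.

To bound the number of steps, take $j$ with $u_j^2\ge1/2$. In the norm defined by $M^{-1}$, the vector $v_j$ has length at most $\sqrt2$. The vector $v_i-v_j$ has length at most $D/\varepsilon$, because its first coordinate vanishes and $M\succeq\Lambda$. Thus $\ell_i\le u_i^2(\sqrt2+D/\varepsilon)^2$, and each agent is reduced $O(\log(2f+D/\varepsilon))$ times.

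At termination Lemma~\ref{lem:rep} applies. The claims about $\alpha$ follow from \eqref{eq:alpha} and $2\sqrt2<3$. Write $x_i=\bar x_p+y_i+z_i$. Since $u_i^2\le p_i$, we have $\sum_iu_i^2z_iz_i^T\preceq\lambda_m(p)I$. Using $\sum_ic_iu_i=0$,
\[
\Big\|\sum_ic_iu_ix_i\Big\|\le\varepsilon\sqrt{f/2}+\|c\|\sqrt{\lambda_m(p)}\le\varepsilon\sqrt{f/2}+\sqrt{9fn/2}\;\sigma_m .
\]
By \eqref{eq:alpha}, the error is at most $\varepsilon+\sqrt{18f/n}\,\sigma_m$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:agg} for the width rule}

\begin{proof}
\emph{A saddle point exists.} Let $\Psi(\theta,\zeta)$ be the objective in \eqref{eq:saddle}. It is concave in $\theta$. By the Cauchy--Binet formula, $\det M$ is a polynomial with nonnegative coefficients in the numbers $\theta_ie^{-\zeta_i}$, so $\Psi$ is convex in $\zeta$. The Schur complement of the top left entry of $M$ dominates $\rho I$, so $\det M\ge\rho^d\sum_i\theta_ie^{-\zeta_i}$. Hence
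\[
\Psi\ge\text{const}-\min_i\zeta_i+\frac1{3f}\sum_i\zeta_i\ge\text{const}+\Big(\frac1{3f}-\frac1n\Big)\sum_i\zeta_i .
\]
So $\Psi$ is coercive in $\zeta$, uniformly in $\theta$, and the minimax theorem gives a saddle point.

\emph{Optimality conditions.} We have
\[
\partial\Psi/\partial\theta_i=\ell_i-1/(3f),\qquad \partial\Psi/\partial\zeta_i=1/(3f)-\theta_i\ell_i .
\]
Minimality in $\zeta$ gives $\theta_i\ell_i\le1/(3f)$, with equality if $u_i<1$. If $\ell_i>1/(3f)$, maximality in $\theta$ would force $\theta_i=1$, a contradiction. If $\ell_i<1/(3f)$, it forces $\theta_i=1/n$. Therefore
\begin{equation}\label{eq:kkt}
\ell_i\le\frac1{3f}\ \text{ for all } i,\qquad
\theta_i>\frac1n\ \Rightarrow\ \ell_i=\frac1{3f},\qquad
u_i<1\ \Rightarrow\ \theta_i=1 .
\end{equation}

\emph{The rule stops early.} Let $\omega=\omega_m(X)$, $T=\sum_{i\in\cN}\theta_i$ and $B=\sum_{i\in\cN}\theta_iu_i^2v_iv_i^T$. Translating all inputs multiplies every $v_i$ by an invertible matrix $J$ with $J\Lambda J^T=\Lambda$, so it does not change the leverages. We may thus assume that $\sum_{i\in\cN}\theta_iu_i^2x_i=0$. Then $B$ is block diagonal.

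Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of its lower block. The sum $\sum_{j\ge m}\lambda_j$ is the least weighted sum of squared distances from $X$ to an affine subspace of dimension $m-1$, so it is at most $T\omega^2$. By \eqref{eq:kkt} and $M\succeq B+\Lambda$,
\[
\frac{T-1}{3f}\le\sum_{i\in\cN}\theta_i\ell_i\le\tr\big((B+\Lambda)^{-1}B\big)=1+\sum_j\frac{\lambda_j}{\lambda_j+\rho}\le m+\frac{T\omega^2}{\rho}.
\]
If $\rho\ge12f\omega^2$, this gives $T\le4mf+4/3$. By \eqref{eq:kkt}, at most $4mf+1+f\le6mf$ agents then have $u_i<1$. So the rule stops with $\rho\le\max\{\varepsilon^2,24f\omega^2\}$.

\emph{Conclusion.} When the rule stops, all but $6mf$ agents have $u_i=1$, so $U\ge n/2$. Lemma~\ref{lem:rep} and \eqref{eq:alpha} give the claims about $\alpha$. They bound the error by
\[
\frac2n\sqrt{\rho f/2}\le\varepsilon+\sqrt{48}\,\frac fn\,\omega .\qedhere
\]
\end{proof}

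\subsection{Proof of Theorem~\ref{thm:alg}}

\begin{proof}
All normal agents have the same matrix $C_t$ and the same list, so their outputs coincide. The map $\Phi w\mapsto C_t^{1/2}w$ from $\cL$ to $\mathbb{R}^d$ has norm at most $\sqrt{\chi_t}$, and so does its inverse. A linear map multiplies $\sigma_m$ and $\omega_m$ by at most its norm. Moving each point by at most $\delta_t$ changes either quantity by at most $\delta_t$; for $\sigma_m$ this is Weyl's inequality for the singular values of the centered data matrix.

Apply Theorem~\ref{thm:agg} with $\varepsilon=1/t$ and map back to $\cL$. This bounds $\|\Phi w_t-\sum_{i\in\cN}\alpha_i\Phi\hat w^i_t\|$ by the last two terms of the claimed bound. Finally, $\sum_{i\in\cN}\alpha_i\Phi\hat w_t^i$ is within $\delta_t$ of $\sum_{i\in\cN}\alpha_iV^i\in\cW_{8m}$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{NNM} Y. Allouah, S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot, and J. Stephan. Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity. AISTATS, 2023.
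\bibitem{CAF} Y. Allouah, R. Guerraoui, and J. Stephan. Towards trustworthy federated learning with untrusted participants. ICML, 2025.
\bibitem{CMMS} M. Cambus, D. Melnyk, T. Milentijevi\'c, and S. Schmid. Practical validity conditions for Byzantine-tolerant federated learning. arXiv:2605.15887, 2026.
\bibitem{Cher} Y. Cherapanamjeri. Computing approximate centerpoints in polynomial time. FOCS, 2024.
\bibitem{Cohen} M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. ITCS, 2015.
\bibitem{DKK} I. Diakonikolas, G. Kamath, D. M. Kane, J. Li, A. Moitra, and A. Stewart. Being robust (in high dimensions) can be practical. ICML, 2017.
\bibitem{Doan} T. Doan, S. Maguluri, and J. Romberg. Finite-time analysis of distributed TD(0) with linear function approximation on multi-agent reinforcement learning. ICML, 2019.
\bibitem{DP} K. Dutta and K. Pisula. Near-optimal centerpoints in polynomial time in the ambient dimension. arXiv:2611.24780, 2026.
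\bibitem{Hairi} Hairi, M. Fang, Z. Zhang, A. Velasquez, and J. Liu. On the hardness of decentralized multi-agent policy evaluation under Byzantine attacks. WiOpt, 2024. arXiv:2409.12882.
\bibitem{Karasev} R. N. Karasev. A topological central point theorem. \emph{Topology and its Applications}, 159, 2012.
\bibitem{KHJ} S. P. Karimireddy, L. He, and M. Jaggi. Byzantine-robust learning on heterogeneous datasets via bucketing. ICLR, 2022.
\bibitem{KW} J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. \emph{Canadian Journal of Mathematics}, 12, 1960.
\bibitem{LP} H. Lee and D. Panagou. Fully Byzantine-resilient multi-agent reinforcement learning. arXiv:2609.25701, 2026.
\bibitem{MHVG} H. Mendes, M. Herlihy, N. Vaidya, and V. K. Garg. Multidimensional agreement in Byzantine systems. \emph{Distributed Computing}, 28, 2015.
\bibitem{PSL} M. Pease, R. Shostak, and L. Lamport. Reaching agreement in the presence of faults. \emph{Journal of the ACM}, 27(2), 1980.
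\bibitem{SY} R. Srikant and L. Ying. Finite-time error bounds for linear stochastic approximation and TD learning. COLT, 2019.
\bibitem{SV} L. Su and N. Vaidya. Byzantine multi-agent optimization: Part I. arXiv:1506.04681, 2015.
\bibitem{TVR} J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. \emph{IEEE Transactions on Automatic Control}, 42(5), 1997.
\bibitem{Wu} Z. Wu, H. Shen, T. Chen, and Q. Ling. Byzantine-resilient decentralized TD learning with linear function approximation. arXiv:2009.11146, 2020.
\bibitem{XV} Z. Xiang and N. H. Vaidya. Relaxed Byzantine vector consensus. OPODIS, 2016.
\bibitem{Zhang} K. Zhang, Z. Yang, H. Liu, T. Zhang, and T. Ba\c{s}ar. Fully decentralized multi-agent reinforcement learning with networked agents. ICML, 2018.
\end{thebibliography}

\end{document}
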